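# Optimal loss-carry-forward taxation for Lévy risk processes with a prescribed discounted law of the surplus at closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (2019) protect the solvency of a taxed insurer by closing it at a given draw-down time. We prescribe the outcome instead, namely the discounted law of the surplus at closure, and maximize the expected discounted tax over all stopping times and all adapted tax rates in $[0,\gamma_2]$, $\gamma_2<1$. The surplus before tax is a spectrally negative Lévy process with a $C^1$ scale function $W^{(q)}$. We characterize the attainable pairs of closing law and tax revenue by surplus level. Each is produced by a monotone draw-down rule with an independent ceiling, followed by a tax-free run-off. When ruin does not force closure and $e^{-\Phi(q)y}W^{(q)\prime}(y)$ is nonincreasing, it is optimal, even in increasing concave order, to tax at the top rate up to a threshold and not at all above it. This monotonicity is also necessary for such policies to be optimal for all data. When ruin forces closure, a single tax bracket is optimal for Brownian motion with drift and for exponential claims.

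## 1 Introduction

Loss-carry-forward taxation entered risk theory with Albrecher and Hipp (2007): the insurer pays a fraction of its income whenever its surplus is at a record high. Albrecher et al. (2008) moved the model to spectrally negative Lévy processes, and Kyprianou and Zhou (2009) let the rate depend on the record. Three lines of later or related work concern us.

The first is the optimization of the rate. Wang and Hu (2012) showed, under a convexity condition, that up to ruin one should charge the lowest rate below a threshold and the highest above it. Al Ghanim et al. (2024) obtained the same shape over general adapted rates in a model with bailouts.

The second replaces ruin by a draw-down time. Exit and tax identities are given by Avram et al. (2017) and Avram et al. (2018). Wang and Zhang (2019) optimize the rate for a *given* draw-down function, which they introduce so that capital may remain when the company closes.

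The third prescribes a terminal law. For an uncontrolled Brownian motion, the draw-down time of Azéma and Yor (1979) has the largest maximum among uniformly integrable embeddings of a given law, and so attains the bound of Blackwell and Dubins (1963). Rogers (1993) described all joint laws of a martingale and its maximum. Rost (1971) characterized the laws that can be embedded in a Markov process, and Obłój and Pistorius (2009) gave explicit embeddings for spectrally negative Lévy processes. In insurance, the closest work we know is Colaneri et al. (2022). They maximize the dividends of a Brownian surplus that must be Gaussian at a fixed date, and find that one should pay early.

A regulator cares about the capital left at closure rather than the rule that produces it. We therefore ask: **given the discounted law of the surplus at closure, how much tax can be raised, and does a draw-down rule raise it?** This is a Skorokhod embedding problem in which the process is controlled as well as stopped. We have not found it in the literature. For a $C^1$ scale function and rates in $[0,\gamma_2]$, our answers are as follows.

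(a) We characterize all attainable pairs of closing law and tax revenue by level. A monotone draw-down rule with a ceiling, followed by a tax-free run-off, attains each of them (Theorem 1).

(b) Under a monotonicity condition, the optimum solves a Volterra equation and reverses the known shape: the top rate is charged *below* a threshold (Theorem 2). For log-convex Lévy tails this covers every initial surplus when ruin does not force closure, and every initial surplus above de Finetti's barrier when it does. In the former setting the condition is sharp (Theorem 4).

(c) When ruin forces closure, one tax bracket is optimal from every initial surplus in the Brownian and exponential-claims models (Theorem 3).

(d) When the condition holds and ruin does not force closure, a policy of Wang and Zhang with positive minimal rate is unimprovable for its own closing law exactly when its rate is maximal and its draw-down function is nondecreasing (Proposition 5).

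Our envelope (3.4) is modelled on the variational form of the Blackwell–Dubins bound in Brown et al. (2001). The new difficulty is that the tax enters the bound that limits it.

Section 2 formulates the problem and Section 3 gives the basic identities. Section 4 describes the attainable pairs, Section 5 finds the optimum, and Section 6 contains examples. The proofs for Sections 3 and 4 are in the Appendix.

## 2 Mathematical formulation of the problem

Let $X$ be a spectrally negative Lévy process with non-monotone paths, $X_0=x$ and Laplace exponent $\psi$. The filtration satisfies the usual conditions and allows independent randomization at time $0$. A bar denotes the running supremum.

Fix $q>0$, and let $\Phi$ be the positive root of $\psi=q$. Let $W=W^{(q)}$ be the scale function, with Laplace transform $1/(\psi-q)$. We set $W(u)=0$ for $u\le0$ and **assume throughout that $W\in C^1(0,\infty)$**. Equivalently, $X$ has unbounded variation or an atomless Lévy measure.

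We use the following standard facts (Kyprianou (2014), Chapter 8).

- The function $e^{-\Phi y}W(y)$ increases strictly to $1/\psi'(\Phi)$.
- The function $\nu=W'/W$ is nonincreasing, with $\nu(\infty)=\Phi$. Put $\nu(0)=\nu(0+)\le\infty$.
- Under the Esscher measure $\mathbb P^\Phi$, the excursions below the supremum form a Poisson point process indexed by its level. Those deeper than $d$ have rate $\nu(d)-\Phi$.

We treat two models together. If $\ell=0$, ruin forces closure. If $\ell=-\infty$, it does not, as in Wang and Zhang (2019), where draw-down levels may be negative. Put $I=(\ell,\infty)$, assume $x\in I$, and define
$$
\begin{aligned}
H(u)&=W(u), & \kappa(z)&=e^{-\Phi z} &&\text{if }\ell=0,\\
H(u)&=e^{\Phi u}, & \kappa(z)&=e^{-\Phi z}/\psi'(\Phi)&&\text{if }\ell=-\infty.
\end{aligned}
$$
The $q$-resolvent density of $X$ killed on leaving $I$ is
$$G(u,z)=H(u)\kappa(z)-W(u-z).$$
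The facts above give $H'(y)/H(y)=\nu(y-\ell)$ and
$$
\frac{W(y-z)}{H(y)}\uparrow\kappa(z),\quad K_z(y):=\frac{W'(y-z)}{H'(y)}\to\kappa(z)\quad(y\uparrow\infty),\qquad \frac{W(y-z)}{\kappa(z)}\uparrow H(y)\quad(z\downarrow\ell).\tag{2.1}
$$

Fix $\gamma_2\in(0,1)$ and put $\theta=\gamma_2/(1-\gamma_2)$. For a progressively measurable rate $\gamma_t\in[0,\gamma_2]$, the cumulative tax and the taxed surplus are
$$T_t=\int_0^t\gamma_s\,d\bar X_s,\qquad U=X-T.$$
Then $\bar U=\bar X-T$ and $dT\le\theta\,d\bar U$, and tax is paid only when $U=\bar U$.

A *policy* is a pair $(\gamma,\tau)$, where $\tau\le\zeta:=\inf\{t:U_t<\ell\}$ is a possibly infinite stopping time. Terms containing $e^{-q\infty}$ are zero. Put $\tau_b=\inf\{t:\bar U_t\ge b\}$ and
$$
\mu(du)=\mathbb E[e^{-q\tau};U_\tau\in du]\quad(u\in I),\qquad p(b)=\mathbb E[e^{-q\tau_b};\tau_b\le\tau]\quad(b\ge x).
$$
We call $\mu$ the *closing law*. It is the Gerber–Shiu measure of the surplus at closure. For $\ell=0$ it records only solvent closures, and the deficit at ruin is left free.

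The *tax profile* $\rho$ is the revenue by surplus level:
$$\mathbb E\int_0^\tau e^{-qt}g(U_t)\,dT_t=\int_x^\infty g(y)\rho(y)\,dy\qquad(g\ge0).$$
It exists and satisfies $\rho\le\theta p$ a.e., because $dT\le\theta\,d\bar U$. We identify profiles that agree a.e.

Let $\mathcal R(\mu)$ be the set of tax profiles of policies with closing law $\mu$, and call $\mu$ *attainable* if this set is nonempty. Our problem is
$$V(\mu)=\sup_{\rho\in\mathcal R(\mu)}\int_x^\infty\rho(y)\,dy.\tag{2.2}$$

## 3 Exit identities and a maximal inequality

A *schedule* is a measurable function $\vartheta:[x,\infty)\to[0,\theta]$. It defines a tax through
$$\bar X_t=\bar U_t+\int_x^{\bar U_t}\vartheta(y)\,dy,$$
so that the rate at level $y$ is $\vartheta(y)/(1+\vartheta(y))$. For measurable $\xi$ with $\ell\le\xi(b)\le b$, the draw-down time is
$$\tau_\xi=\inf\{t:U_t<\xi(\bar U_t)\}.$$
For continuous $\xi$, the next result is contained in Propositions 1 and 2 of Wang and Zhang (2019).

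**Proposition 1.** *The schedule $\vartheta$, stopped at $\tau_\xi$, has $\rho=\vartheta p$ and*
$$p(b)=\exp\Big\{-\int_x^b(1+\vartheta(y))\,\nu(y-\xi(y))\,dy\Big\}.$$

*Proof.* See Appendix A.1. ∎

**Proposition 2.** *For every policy and every $b\ge x$,*
$$H(x)=p(b)H(b)+\mathbb E[e^{-q\tau}H(U_\tau);\tau<\tau_b]+\int_x^bH'\rho.\tag{3.1}$$
*In particular, $p(b)H(b)\downarrow\epsilon:=H(x)-\mu(H)-\int_x^\infty H'\rho\ge0$ as $b\to\infty$.*

*Let $\ell<z<b$, and let $\sigma\ge\tau_b$ be a stopping time. Then*
$$
\mathbb E[e^{-q\sigma}W(U_\sigma-z);\sigma\le\tau]\le\mathbb E[e^{-q\tau}W(U_\tau-z);\sigma\le\tau]+\epsilon\kappa(z)+\mathbb E\int_{\sigma\wedge\tau}^\tau e^{-qt}W'(U_t-z)\,dT_t.\tag{3.2}
$$
*Equality holds if $\sigma=\tau_b$ and $U_t\ge z$ for $\tau_b<t<\tau$.*

*Proof.* See Appendix A.2. ∎

These relations suggest definitions that make no reference to a policy. Fix a finite measure $\mu$ on $I$. A *profile* is a measurable $\rho\ge0$ on $(x,\infty)$ such that
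$$\epsilon_\rho:=H(x)-\mu(H)-\int_x^\infty H'\rho\ge0.$$
Put $m_\rho(b)=\epsilon_\rho+\int_b^\infty H'\rho$, so that $m_\rho(x)$ depends only on $\mu$. For $b\ge x$ and $\ell<z<b$, define
$$C_\rho(b,z)=\int W(u-z)\,\mu(du)+\epsilon_\rho\kappa(z)+\int_b^\infty W'(y-z)\rho(y)\,dy,\tag{3.3}$$
$$Q_\rho(b,z)=\frac{C_\rho(b,z)}{W(b-z)},\qquad P_\rho(b)=\inf_{\ell<z<b}Q_\rho(b,z).\tag{3.4}$$
Let $\xi_\rho(b)\in[\ell,b]$ be the largest limit point of minimizing sequences in (3.4). We drop the subscript when $\rho$ is clear.

Taking $\sigma=\tau_b$ in (3.2) shows that every policy satisfies
$$p(b)\le P_\rho(b).\tag{3.5}$$

**Proposition 3.** *For every profile, $P$ is nonincreasing and left-continuous, $\xi$ is nondecreasing, and*
$$\mu[b,\infty)+\frac{\epsilon}{H(b)}+\Phi\int_b^\infty\rho\ \le\ P(b)\ \le\ \frac{H(x)-\int_x^bH'\rho}{H(b)}\ \le\ 1.\tag{3.6}$$
*Moreover,*
$$\Lambda(db):=-dP(b)-\nu(b-\xi(b))\,(P(b)+\rho(b))\,db$$
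*is a nonnegative measure carried by $\{b:\xi(b+)=b\}$.*

*Proof.* See Appendix A.3. ∎

## 4 Attainable pairs and the draw-down construction

**Theorem 1.** *A profile $\rho$ belongs to $\mathcal R(\mu)$ if and only if*
$$P_\rho(x)=1\qquad\text{and}\qquad\rho\le\theta P_\rho\quad\text{a.e.}\tag{4.1}$$
*In that case $(\mu,\rho)$ is produced by the following canonical policy.*

1. *Apply the schedule $\vartheta=\rho/P_\rho$, with $0/0=0$, until $\tau^\circ=\tau_{\xi_\rho}\wedge\tau_R$. The ceiling $R\in[x,\infty]$ is independent of $X$ and has the law (A.2).*
2. *Then let the surplus run off without tax until a further, possibly randomized, stopping time.*

*The first stage attains equality in (3.5) for every $b$. If $X$ has unbounded variation, $R$ is deterministic. If $X$ is a Brownian motion with drift, the second stage is not needed.*

*Proof.* See Appendix A.4. ∎

Thus any revenue obtainable with path-dependent rates and an arbitrary closing rule can be collected, level by level, before a monotone draw-down time, without changing the closing law.

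**Proposition 4.** *If $\mu$ is attainable, then $\mathcal R(\mu)$ is convex and the supremum in (2.2) is attained.*

*Proof.* See Appendix A.5. ∎

## 5 Characterizing the optimal policy

Call $\rho$ a *bracket profile* on $(A,B)$, where $x\le A\le B\le\infty$, if $\epsilon_\rho=0$ and $\rho=\theta P_\rho\mathbf 1_{(A,B)}$. Written out, this says that for $A<b<B$,
$$
P(b)=\inf_{\ell<z<b}\frac{\int W(u-z)\,\mu(du)+\theta\int_b^BW'(y-z)P(y)\,dy}{W(b-z)},\qquad\theta\int_A^BH'P=H(x)-\mu(H).\tag{5.1}
$$
We always take $B$ minimal, so that $P>0$ on $[x,B)$ when $\rho\neq0$, by (3.6). If the profile lies in $\mathcal R(\mu)$, the first stage of its canonical policy charges $\gamma_2$ on $(A,B)$ and nothing elsewhere.

**Assumption 1.** For each $z\in I$, the function $K_z$ is nonincreasing on $(z,\infty)$.

For $\ell=-\infty$ this says that $e^{-\Phi y}W'(y)$ is nonincreasing. Section 6 verifies the assumption for log-convex Lévy tails. Under it, integration by parts and (2.1) give
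$$C_\rho(b,z)=\int W(u-z)\,\mu(du)+K_z(b)m_\rho(b)-\int_b^\infty m_\rho\,|dK_z|.\tag{5.2}$$

We will twice perturb a profile $\rho\in\mathcal R(\mu)$. Let $E$ be a bounded set on which $\theta P_\rho-\rho\ge\eta>0$, and put $L(b)=|E\cap(x,b)|$. Suppose that profiles $\rho_s$ satisfy, for some constant $N$,
$$\rho_s\le(1-sL)\rho+sN\mathbf 1_E,\qquad C_{\rho_s}(b,z)\ge(1-sL(b))\,C_\rho(b,z).\tag{5.3}$$
Then $P_{\rho_s}\ge(1-sL)P_\rho$. Hence (4.1) holds, and $\rho_s\in\mathcal R(\mu)$, for small $s>0$.

**Lemma 1.** *Let Assumption 1 hold, and let $H'$ be strictly increasing on $[a,\infty)$, where $a\ge x$. Every optimal profile has $\epsilon=0$ and satisfies $\rho=\theta P$ a.e. on $\{b>a:m(b)>0\}$.*

*Proof.* If the second assertion fails, choose $E$ as above, of positive measure, inside $\{b>a:m(b)>0\}$. Put
$$\rho_s=(1-sL)\rho+s\mathbf 1_E\,m/H'.$$
Differentiation shows that $m_{\rho_s}=(1-sL)m$, so $\rho_s$ is a profile for small $s$. Since $L$ is nondecreasing, (5.2) gives (5.3). But integration by parts yields
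$$\int(\rho_s-\rho)=s\int_a^\infty Lm\,|d(1/H')|>0,$$
contradicting optimality.

If $\epsilon>0$, then $m>0$ everywhere, so $\rho=\theta P\ge\theta\epsilon/H$ on $(a,\infty)$. This contradicts $\int H'\rho<\infty$. ∎

**Lemma 2.** *Let Assumption 1 hold, and let $\rho^*$ be a bracket profile on $(A,B)$. Let $\rho$ be a profile that vanishes on $(x,A)$ and satisfies $\rho\le\theta P_\rho$. Then*
$$\int_x^bH'\rho\le\int_x^bH'\rho^*\qquad(b\ge x).$$
*In particular, there is at most one bracket profile for each $A$.*

*Proof.* Put
$$D(b)=\int_x^bH'(\rho-\rho^*)=m_{\rho^*}(b)-m_\rho(b).$$
Then $D(A)=0$, $D\le0$ on $[B,\infty)$, and $D(\infty)\le0$. If $M=\sup D>0$, it is therefore attained at some $b_0\in(A,B)$. By (5.2),
$$C_\rho(b,z)-C_{\rho^*}(b,z)=-K_z(b)D(b)+\int_b^\infty D\,|dK_z|\le K_z(b)(M-D(b)).$$
Divide by $W(b-z)$, and let $z\to\xi_{\rho^*}(b)$ along a minimizing sequence for $\rho^*$. For a.e. $b\in(A,b_0)$ this gives
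$$D'(b)\le\theta H'(b)\big(P_\rho(b)-P_{\rho^*}(b)\big)\le\theta\,\nu(b-\xi_{\rho^*}(b))\,(M-D(b)).$$
The coefficient is integrable on $(A,b_0)$, because $\Lambda\ge0$ and $P_{\rho^*}(b_0)>0$. Gronwall's inequality now gives $M-D(b_0)>0$, a contradiction. ∎

Let $e_q$ be an exponential time of rate $q$, independent of everything else. The mean of $T_{\tau\wedge e_q}$ is the expected discounted tax.

**Theorem 2.** *Let Assumption 1 hold, and let $H'$ be strictly increasing on $[x,\infty)$, which is automatic if $\ell=-\infty$. Let $\mu$ be attainable.*

1. *There is exactly one bracket profile $\rho^*$ with $A=x$. It is the unique optimal profile, and $V(\mu)=\theta\int_x^BP$, with $(B,P)$ given by (5.1).*
2. *Its canonical policy maximizes $\mathbb E\,\phi(T_{\tau\wedge e_q})$ among all policies with closing law $\mu$, for every nondecreasing concave $\phi:[0,\infty)\to\mathbb R$.*

*Proof.* Part 1 follows from Proposition 4 and Lemmas 1 and 2.

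For part 2, take any policy with closing law $\mu$ and profile $\rho$. For $k\ge0$ put
$$\sigma_k=\inf\{t:T_t>k\},\qquad b_k=x+k/\theta,\qquad\lambda_k(dy)=\mathbb E[e^{-q\sigma_k};\sigma_k\le\tau,\ U_{\sigma_k}\in dy].$$
Since $U_{\sigma_k}=\bar U_{\sigma_k}\ge b_k$, the measure $\lambda_k$ is carried by $[b_k,\infty)$. A time change gives
$$\mathbb E\int_{\sigma_k\wedge\tau}^\tau e^{-qt}g(U_t)\,dT_t=\int_k^\infty\lambda_j(g)\,dj.$$
Define $\hat\rho(b_k)=\theta\lambda_k(H')/H'(b_k)$. Then $\int H'\hat\rho=\int H'\rho$, so $\hat\rho$ is a profile with the same $\epsilon$.

Let $\ell<z<b_k$. The function $W(y-z)/H'(y)$ is nondecreasing in $y$, being the product of $W(y-z)/H(y)$ and $1/\nu(y-\ell)$. Using this, then (3.2), then Assumption 1, we get
$$
\begin{aligned}
\theta^{-1}\hat\rho(b_k)W(b_k-z)&\le\lambda_k\big(W(\cdot-z)\big)\\
&\le\int W(u-z)\,\mu(du)+\epsilon\kappa(z)+\int_k^\infty\lambda_j(K_zH')\,dj\\
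&\le C_{\hat\rho}(b_k,z).
\end{aligned}
$$
Thus $\hat\rho\le\theta P_{\hat\rho}$, and Lemma 2 applies to $\hat\rho$. As $1/H'$ is decreasing, integration by parts turns its conclusion into $\int_x^b\hat\rho\le\int_x^b\rho^*$ for all $b$. Hence
$$\mathbb E[T_{\tau\wedge e_q}\wedge k]=\int_0^k\lambda_j(1)\,dj\le\int_x^{b_k}\hat\rho\le\int_x^{b_k}\rho^*.$$
The canonical policy gives equality, because it collects its first $k$ units of tax exactly at the levels below $b_k$. These inequalities, for all $k$, characterize the increasing concave order. ∎

When ruin forces closure, it can pay to exempt low levels. The next result covers the two explicit models of Wang and Zhang (2019).

**Theorem 3.** *Let $\ell=0$ and $x>0$. Let $X$ be a Brownian motion with drift or a Cramér–Lundberg process with exponential claims. For every attainable $\mu$, the optimal profile is unique and is a bracket profile. One can take $A\le x\vee a^*$, where $a^*$ minimizes $W'$ on $[0,\infty)$.*

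*Proof.* In both models $W'(y)=a_1e^{\Phi y}+a_2e^{-\beta y}$ with $a_1,a_2,\beta>0$. The function $v(y)=a_2e^{-\beta y}/W'(y)$ is strictly decreasing. For $z>0$, put
$$k_z(y)=e^{-\Phi z}(1-v(y))+e^{\beta z}v(y)>0.$$
Then $K_z=k_z$ on $(z,\infty)$, so Assumption 1 holds. Also
$$1/W'=\text{const}\cdot v^\alpha(1-v)^{1-\alpha},\qquad\alpha=\Phi/(\Phi+\beta).$$
Thus $k_z$ is affine in $v$, while $1/W'$ is strictly concave in $v$.

Let $\rho$ be optimal. Lemma 1 with $a=x\vee a^*$ gives $\epsilon=0$. If $\rho=0$, it is then the only profile and we are done. Otherwise let $A<B$ be the endpoints of the support of $\pi(dy)=W'(y)\rho(y)\,dy$. Lemma 1 also gives $A\le x\vee a^*$.

Suppose that $\rho<\theta P$ on a non-null subset of $(A,B)$. Choose $c>A$ and a bounded non-null $E\subset(c,B)$ on which $\theta P-\rho\ge\eta>0$. For $a\in E$ let
$$\pi_a=\pi|_{(a,\infty)}+\omega(a)\,\pi|_{(x,c)},\qquad\omega(a)=\frac{\int_a^\infty(v(a)-v)\,d\pi}{\int_x^c(v-v(a))\,d\pi}.$$
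The function $\omega$ is bounded, and the $\pi_a$-average of $v$ is $v(a)$. Writing $\|\cdot\|$ for total mass, the measure
$$\pi+s\int_E\big(\|\pi_a\|\delta_a-\pi_a\big)\,da$$
equals $W'\rho_s\,dy$ for a profile $\rho_s$ with $\epsilon=0$, provided $s$ is small.

Consider the integral of $k_z$ over $(b,\infty)$ against $\|\pi_a\|\delta_a-\pi_a$. For $a>b$ it equals $\int_x^bk_z\,d\pi_a\ge0$, because $k_z$ is affine in $v$. For $a\le b$ it equals $-\int_b^\infty k_z\,d\pi$. Hence (5.3) holds. The strict form of Jensen's inequality gives $\int\rho_s>\int\rho$, a contradiction. So $\rho$ is a bracket profile.

Finally, let $\rho_1,\rho_2$ be optimal, with $A_1\le A_2$. Their mean $\bar\rho$ is optimal, so it is a bracket profile on $(A_1,B_1\vee B_2)$. Since $P_\rho$ is concave in $\rho$, on that interval
$$\bar\rho=\theta P_{\bar\rho}\ge\tfrac12\theta(P_{\rho_1}+P_{\rho_2})\ge\bar\rho.$$
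Therefore $\rho_2=\theta P_{\rho_2}>0$ a.e. on $(A_1,B_2)$, and $A_1=A_2$. Lemma 2 gives $\rho_1=\rho_2$. ∎

By Lemma 2, the problem in Theorem 3 reduces to the choice of the single number $A$.

Call a policy *front-loaded* if $\gamma_t=\gamma_2\mathbf 1_{\{t\le\sigma\}}$ for some stopping time $\sigma$. The policy of Theorem 2 is front-loaded.

**Theorem 4.** *For $\ell=-\infty$, the following are equivalent.*

1. *The function $e^{-\Phi y}W'(y)$ is nonincreasing on $(0,\infty)$.*
2. *For all $x$, $\gamma_2$ and attainable $\mu$, some front-loaded policy is optimal.*
3. *For all $x$, $\gamma_2$ and attainable $\mu$, some front-loaded policy has closing law $\mu$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial.

Suppose 1 fails, so that $K_0(x)<K_0(y_0)$ for some $0<x<y_0$. We can also arrange $K_0(y_0)>\kappa(0)$. Indeed, $G(\cdot,0)$ is positive and integrable, so its derivative $H'(\kappa(0)-K_0)$ is negative at arbitrarily large points. If $K_0(y_0)\le\kappa(0)$, replace $y_0$ by such a point. Now choose $c<K_0(y_0)$ and $\eta>0$ such that $\kappa(0)\le c$ and $K_0\le c$ on $[x,x+\eta]$.

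Let $\mu$ be the closing law of the schedule $\theta\mathbf 1_{(y_0,\infty)}$ with $\xi\equiv0$. It is carried by $(-\infty,0]$. By Proposition 1, this policy has $\epsilon=0$ and profile
$$\rho_0(y)=\theta\,W(x)W(y_0)^\theta\,W(y)^{-1-\theta}\,\mathbf 1_{\{y>y_0\}}.$$
As $\theta\to\infty$, the measure $W'\rho_0\,dy$ converges weakly to $W(x)\delta_{y_0}$. Hence
$$H(x)-\mu(H)=\int H'\rho_0\to W(x)/K_0(y_0).$$

By Proposition 1 with $\xi\equiv-\infty$, every front-loaded policy has $\rho(y)\le\theta e^{-(1+\theta)\Phi(y-x)}$. If its closing law is $\mu$, then (4.1) gives
$$W(x)\le\epsilon_\rho\kappa(0)+\int K_0H'\rho\le c\,\big(H(x)-\mu(H)\big)+O(e^{-\theta\Phi\eta}).$$
The right side tends to $cW(x)/K_0(y_0)<W(x)$. So 3 fails when $\gamma_2$ is close to $1$. ∎

Call a policy *efficient* if it is optimal for its own closing law.

**Proposition 5.** *Let Assumption 1 hold, and let $H'$ be strictly increasing on $[x,\infty)$.*

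1. *If $\xi$ is nondecreasing and $\ell\le\xi(b)<b$, the constant rate $\gamma_2$ stopped at $\tau_\xi$ is efficient.*
2. *Let $\ell=-\infty$, let $\xi$ be real-valued and continuous with $\xi(b)<b$, and let $\vartheta>0$. If $\vartheta$ stopped at $\tau_\xi$ is efficient, then $\vartheta=\theta$ a.e. and $\xi$ is nondecreasing on $[x,\infty)$.*

*Proof.* 1. On $\{\tau_\xi<\tau_b\}$ we have $U_{\tau_\xi}\le\xi(b)$. If $\xi(b)>\ell$, the equality case of (3.2) therefore gives $Q(b,\xi(b))=p(b)$. If $\xi(b)=\ell$, then (3.1) and (3.6) give $P(b)\le p(b)$. With (3.5), we get $P=p$ and $\rho=\theta P$. Proposition 1 gives $p\le(H(x)/H)^{1+\theta}$, so $\epsilon=0$. Now apply Theorem 2.

2. Since $\rho=\vartheta p>0$, Theorem 2 forces $B=\infty$ and $\vartheta p=\theta P\ge\theta p$. So $\vartheta=\theta$ a.e., and $P=p$ by left-continuity. Consequently
$$\Lambda(db)=(1+\theta)\big[\nu(b-\xi(b))-\nu(b-\xi_\rho(b))\big]p(b)\,db.$$
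Under Assumption 1, $\nu=(e^{-\Phi y}W')/(e^{-\Phi y}W)$ is strictly decreasing. The bracket is thus negative a.e. on $\{\xi_\rho(b+)=b\}$, which carries the nonnegative measure $\Lambda$. Hence $\Lambda=0$ and $\xi=\xi_\rho$ a.e. By continuity, $\xi$ is nondecreasing. ∎

**Remark 1.** Take $\ell=0$ and $\mu=0$, so that only ruin closes the company. Then $Q(b,z)$ is nondecreasing in $z$, and $P=m/W$. The bracket profiles become $\theta W(x)W(A)^\theta W^{-1-\theta}\mathbf 1_{(A,\infty)}$. This is the delayed taxation of Albrecher et al. (2008) and Wang and Hu (2012).

**Remark 2.** The run-off uses the rate $0$, and we do not solve (2.2) under a positive minimal rate. For $\ell=0$ outside the cases of Theorems 2 and 3, Theorem 1 and Proposition 4 still hold, but we do not determine the full shape of the optimum.

## 6 Examples

**Example 1 (log-convex tails).** If the tail of the Lévy measure is log-convex, then so is $W'$ (Loeffen and Renaud (2010)). The same holds for Brownian motion with drift.

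In these cases $W'(y-z)/W'(y)$ is nonincreasing in $y$ for $z>0$. Also, $\log W'(y)-\Phi y$ is convex with a finite limit, and hence nonincreasing. So Assumption 1 holds in both models. Theorem 2 applies to every $x$ if $\ell=-\infty$. If $\ell=0$, it applies to every $x\ge a^*$, where $a^*$ is the largest minimizer of $W'$, that is, de Finetti's barrier.

Wang and Zhang (2019) compute two Brownian cases. For $\xi(y)=0.1y-1$, their optimal rate is constant and maximal. By Proposition 5, no adapted rate and no stopping time can raise more tax with the same closing law. For $\xi(y)=-y-1$, their optimum is inefficient from every initial surplus: a policy with rates in $[0,\gamma_2]$ has exactly the same closing law and raises strictly more tax.

**Example 2 (Erlang claims).** Take premium rate $c$, claim rate $\lambda$, and a continuous claim density $f$ with $f(0)=0$. From
$$cW'(y)=(\lambda+q)W(y)-\lambda\int_0^yW(y-s)f(s)\,ds$$
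we get $W''(0+)/W'(0+)=(\lambda+q)/c$. This exceeds $\Phi$, because $\psi(s)>cs-\lambda$. By Theorem 4, for $\ell=-\infty$ and suitable $x$ and $\gamma_2$, some attainable closing law is out of reach of every front-loaded policy.

**Example 3 (an explicit price of solvency).** Let $X$ be a standard Brownian motion, with $q=\gamma_2=\frac12$ and $\ell=0$. Then $W=2\sinh$ and $\theta=1$. Prescribe $\mu=c\,\delta_z$ with $0<z<x$.

For $a\ge x$, take the constant top rate and $\xi=z\mathbf 1_{[a,\infty)}$. The capital requirement $z$ thus comes into force once the surplus has reached $a$. Put
$$\chi(s)=\cosh s-\sinh^2s\,\log\coth(s/2).$$
Proposition 1, identity (3.1) and Proposition 5 give
$$
c=\frac{\sinh^2x}{\sinh^2a}\,\chi(a-z),\qquad V(c\,\delta_z)=\frac{1-e^{-2x}}2-\frac{\sinh^2x}{\sinh^2a}\cdot\frac{e^{-2a}(e^{2z}-1)}2.
$$
As $a$ varies, $c$ covers $(0,\chi(x-z)]$. No larger $c$ is attainable, because the constant top rate makes $U$ pathwise smallest.

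Since $\chi(s)\sim\frac43e^{-s}$, the lost revenue $V(0)-V(c\,\delta_z)$ is of order $c^{4/3}$ as $c\downarrow0$. Imposing the requirement by a lottery at time $0$ would cost order $c$.

## Appendix

### A.1 Proof of Proposition 1

We follow the excursion argument of Wang and Zhang (2019). Since $\bar U-U=\bar X-X$, the event $\{\tau_b\le\tau_\xi\}$ says that no excursion from a level $y<b$ of $\bar U$ is deeper than $y-\xi(y)$. An increment $dy$ of $\bar U$ is an increment $(1+\vartheta(y))\,dy$ of $\bar X$. So the event has $\mathbb P^\Phi$-probability
$$\exp\Big\{-\int_x^b(1+\vartheta(y))\big(\nu(y-\xi(y))-\Phi\big)\,dy\Big\}.$$
Undoing the change of measure multiplies this by $\exp\{-\Phi\int_x^b(1+\vartheta)\}$, which gives $p(b)$. Finally, $dT=\vartheta(\bar U)\,d\bar U$ gives $\rho=\vartheta p$. ∎

### A.2 Proof of Proposition 2

Let $\varphi$ be a smooth, compactly supported probability density, and put $F=W*\varphi$. Then $F$ is smooth and vanishes on a left half-line, and all its derivatives are $O(e^{\Phi u})$. Laplace transforms show that $(\mathcal A-q)F=\varphi$, where $\mathcal A$ is the generator of $X$. By Itô's formula,
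$$e^{-qt}F(U_t)+\int_0^te^{-qs}F'(U_s)\,dT_s-\int_0^te^{-qs}\varphi(U_s)\,ds$$
is a local martingale. It is bounded up to each $\tau_n$, since there $U\le n$ and $T\le\theta(n-x)$. The same holds for $F=e^{\Phi u}$ with $\varphi=0$, and optional stopping then proves (3.1) for $\ell=-\infty$.

For $\ell=0$, let $\varphi$ be supported in $(-\delta,0)$, so that $\varphi(U_s)=0$ before $\tau$. As $\delta\downarrow0$, we have $F(u)\to W(u+)$ boundedly on $(-\infty,b]$, and $F'\to W'$ uniformly on $[x,b]$.

It remains to replace $W(U_\tau+)$ by $W(U_\tau)$. They differ only if $X$ has bounded variation and $U_\tau=0$. In the bounded variation case $U$ a.s. does not visit $0$ during $[0,\zeta]$: the jump measure is atomless, and away from its supremum $U$ moves as $X$, which does not creep downwards. This proves (3.1).

For (3.2), let $\varphi$ be supported in $(z,z+\delta)$ and let $n>b$. Apply optional stopping between $\sigma$ and $\tau\wedge\tau_n$ on $\{\sigma\le\tau\wedge\tau_n\}$, and drop the $\varphi$ term. As $\delta\downarrow0$, we have $F\to W(\cdot-z)$ boundedly on $(-\infty,n]$, and $F'\to W'(\cdot-z)$ uniformly on $[b,n]$.

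The terminal term on $\{\tau_n\le\tau\}$ is at most $p(n)W(n-z)$, which tends to $\epsilon\kappa(z)$ by (2.1). The other terms converge monotonically as $n\to\infty$, giving (3.2).

In the equality case, take $\varphi$ supported in $(z-\delta,z)$. The $\varphi$ term now vanishes, and the limiting terminal term on $\{\tau_n\le\tau\}$ is exactly $p(n)W(n-z)$. Since $W((U_\tau-z)+)\ge W(U_\tau-z)$, we obtain the reverse inequality. ∎

### A.3 Proof of Proposition 3

The lower bound in (3.6) follows from (2.1) and from $W'(y-z)\ge\Phi W(b-z)$ for $y\ge b$. For the upper bound, divide the numerator and denominator of $Q$ by $\kappa(z)$ and let $z\downarrow\ell$. Dominated convergence applies to the tax term, since
$$W'(y-z)/\kappa(z)\le\nu(b-z)H'(y)/\Phi.$$

Each $Q(\cdot,z)$ is locally absolutely continuous, with
$$\partial_bQ(b,z)=-\nu(b-z)\big(Q(b,z)+\rho(b)\big).\tag{A.1}$$
So $P$ is nonincreasing and upper semicontinuous, hence left-continuous.

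*Monotonicity of $\xi$.* For $z'<z$, the difference $d=Q(\cdot,z)-Q(\cdot,z')$ satisfies $d'\le-\nu(\cdot-z)\,d$, by (A.1). Its positive part is therefore nonincreasing.

Suppose $b<b'$ and $\xi(b')<\xi(b)$. Take minimizing sequences $z_n\to\xi(b)$ at $b$ and $z_n'\to\xi(b')$ at $b'$. Eventually $z_n'<z_n$. The positive part of $Q(\cdot,z_n)-Q(\cdot,z_n')$ tends to $0$ at $b$, and so also at $b'$. Thus $(z_n)$ is minimizing at $b'$, contradicting the maximality of $\xi(b')$.

*Positivity of $\Lambda$.* Let $b<b'$ and take $z_n$ as above. Integrate (A.1), use $Q\ge P$, and apply Fatou's lemma:
$$P(b)-P(b')\ge\int_b^{b'}\nu(y-\xi(b))\,(P(y)+\rho(y))\,dy.$$
Sum this over partitions whose mesh tends to $0$. Since $\xi$ is continuous a.e., Fatou's lemma replaces $\xi(b)$ by $\xi(y)$. Hence $\Lambda\ge0$.

*The carrier of $\Lambda$.* Suppose $\xi(b_0+)<b_0$. Choose an interval $J$, relatively open in $[x,\infty)$ and containing $b_0$, with $\sup_J\xi<\inf J$. For $b<b'$ in $J$ and $\ell<z<b$,
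$$W(b-z)Q(b,z)=W(b'-z)Q(b',z)+\int_b^{b'}W'(y-z)\rho(y)\,dy.$$
Let $z\to\xi(b')$ along a minimizing sequence at $b'$. With $a=\nu(b-\xi(b'))$, which is bounded for $b,b'\in J$, we obtain
$$P(b)\le e^{a(b'-b)}\Big(P(b')+a\int_b^{b'}\rho\Big).$$
So $P$ is locally absolutely continuous on $J$, with $-P'\le\nu(b-\xi(b))(P+\rho)$ a.e. Thus $\Lambda(J)=0$. ∎

### A.4 Proof of Theorem 1

Necessity follows from (3.5), (3.6), $p(x)=1$ and $\rho\le\theta p$. Now assume (4.1), and put $r=\sup\{b:P(b)>0\}$.

*Step 1: the first stage has the right tax profile.* Let $p_0$ be the function in Proposition 1 for $\vartheta=\rho/P$ and $\xi=\xi_\rho$. By Proposition 3, on $[x,r)$ we have $p_0>0$ and $d(P/p_0)=-\Lambda/p_0$. We can therefore define an independent $R\in[x,r]$ by
$$\mathbb P(R\ge b)=P(b)/p_0(b),\qquad x\le b<r.\tag{A.2}$$
Mark the quantities of the policy stopped at $\tau^\circ$ by $\circ$. Then
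$$p^\circ(b)=p_0(b)\,\mathbb P(R\ge b)=P(b)$$
for all $b$, using left-continuity at $b=r$. Hence $\rho^\circ=\vartheta P=\rho$.

Moreover, $p_0(b)\,\mathbb P(R\in db)=\Lambda(db)$. So closure at the ceiling a.s. occurs only at levels where $\xi(b+)=b$. Together with right-continuity of the paths at $\tau_\xi$, this gives
$$U_{\tau^\circ}\le\xi(\bar U_{\tau^\circ}+)\quad\text{a.s. on }\{\tau^\circ<\infty\}.\tag{A.3}$$

*Step 2: comparison of potentials.* We claim that, for every $z\in I$,
$$\int W(u-z)\,\mu^\circ(du)+\epsilon^\circ\kappa(z)\le\int W(u-z)\,\mu(du)+\epsilon\kappa(z).\tag{A.4}$$
Let $b_z=\inf\{b\ge x:\xi(b)>z\}\ge z$. By (A.3), $U_{\tau^\circ}>z$ implies $\bar U_{\tau^\circ}\ge b_z$.

If $b_z=\infty$, the first integral in (A.4) vanishes. The claim then follows from
$$\epsilon^\circ\kappa(z)=\lim_{b\to\infty}P(b)W(b-z)\le\lim_{b\to\infty}C(b,z).$$

Otherwise take $b\ge b_z$ with $b>z$. The supremum increases immediately after $\tau_b$, so $U_t\ge\xi(\bar U_t)>z$ for $\tau_b<t<\tau^\circ$. The equality case of (3.2) gives
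$$
\mathbb E[e^{-q\tau^\circ}W(U_{\tau^\circ}-z);\tau_b\le\tau^\circ]+\epsilon^\circ\kappa(z)+\int_b^\infty W'(y-z)\rho(y)\,dy=P(b)W(b-z)\le C(b,z).
$$
Cancel the tax integrals. Take $b=b_z$ if $b_z>z$, and let $b\downarrow z$ otherwise. This proves (A.4).

Write $\mu G(z)=\int G(u,z)\,\mu(du)$. Since $\rho^\circ=\rho$, we have $\mu^\circ(H)+\epsilon^\circ=\mu(H)+\epsilon$. So (A.4) says exactly that $\mu G\le\mu^\circ G$.

*Step 3: the run-off.* We use the theorem of Rost (1971); see also Fitzsimmons (1990). For a transient right process with potential kernel $G$, and finite measures satisfying $\mu G\le\mu^\circ G$, some randomized stopping time carries the initial measure $\mu^\circ$ to $\mu$.

Apply it to $X$ killed at rate $q$ and on leaving $I$. Before the killing, the resulting time agrees with a randomized stopping time of $X$. Run that time, cut off at ruin, from $U_{\tau^\circ}$ and without tax. The closing law becomes $\mu$, and the profile remains $\rho$.

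*Step 4: the special cases.* Let $X$ have unbounded variation, so that $W(0+)=0$. For $z<b<b'<r$,
$$Q(b,z)\ge P(b')\,W(b'-b)/W(b-z).$$
As $P\le1$, this keeps $b-\xi(b)$ locally bounded away from $0$ on $[x,r)$. Hence $\Lambda[x,r)=0$ and $R=r$.

If $X$ is a Brownian motion with drift, continuity of the paths then shows that $\mu^\circ$ is carried by $\{\xi(b):b<r\}\cup\{r\}$. At $z=\xi(b)\in I$, continuity of $Q(b,\cdot)$ and (3.2) give
$$C(b,z)=p^\circ(b)W(b-z)\le C^\circ(b,z),$$
so (A.4) is an equality. At $z=r<\infty$, the right side of (A.4) vanishes by (3.6), so it is again an equality.

Thus $\mu^\circ G=\mu G$ holds $\mu^\circ$-a.e. By the domination principle, a potential that is dominated by another a.e. for its own measure is dominated everywhere. So $\mu^\circ G=\mu G$, and therefore $\mu^\circ=\mu$. ∎

### A.5 Proof of Proposition 4

The map $\rho\mapsto P_\rho$ is an infimum of affine maps, so (4.1) and (3.6) give convexity.

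Let $\rho_n$ be a maximizing sequence. By (3.6), $\rho_n\le\theta H(x)/H$, which is integrable. Pass to a subsequence that converges weakly in $L^1$ to some $\rho$. Testing against $H'\mathbf 1_{(x,b)}$ shows that $\rho$ is a profile. Write
$$
C_{\rho_n}(b,z)=\int W(u-z)\,\mu(du)+\kappa(z)\Big(H(x)-\mu(H)-\int_x^bH'\rho_n\Big)+\int_b^\infty\big(K_z-\kappa(z)\big)H'\rho_n.
$$
Since $K_z\to\kappa(z)$ at infinity and $\int H'\rho_n\le H(x)$, this converges to $C_\rho(b,z)$. Hence $\limsup P_{\rho_n}\le P_\rho$, and $P_\rho(x)=1$.

Fatou's lemma gives $\int_E\rho\le\theta\int_EP_\rho$ for every bounded Borel set $E$. So $\rho$ satisfies (4.1), and $\int\rho=V(\mu)$. ∎
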